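# The Number of Hierarchies Needed for Sum-of-Splits Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract:** Partitions of $N$ entities into $M$ clusters with maximum sum of splits need not be nested as $M$ varies. We ask how many hierarchies are needed, in the worst case over symmetric dissimilarities, so that for each $M$ one of them is within a given factor of the optimum. One hierarchy, found in $O(N^2)$ time, is within a factor 2 for all $M\le\lceil N/2\rceil+1$. This factor is best possible, and no constant factor holds if one more value of $M$ is added. For a fixed factor of at least $(3+\sqrt5)/2$, fixed $0<\alpha<1$ and large $N$, exactly $\lceil\alpha/(1-\alpha)\rceil$ hierarchies are needed for $M\le\alpha N$. For all $M$, the number is $\Theta(\sqrt N)$ for every fixed factor greater than 1, and $\Theta(N)$ for the factor 1.

**Résumé:** Combien de hiérarchies faut-il, au pire, pour approcher la somme maximum des écarts quel que soit le nombre $M$ de classes? Pour des dissimilarités symétriques entre $N$ objets, une seule suffit, à un facteur 2 près, tant que $M\le\lceil N/2\rceil+1$. Pour tous les $M$, il en faut $\Theta(\sqrt N)$ pour tout facteur fixé supérieur à 1, et $\Theta(N)$ pour le facteur 1.

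**Keywords:** Partition; Split; Hierarchy; Dendrogram; Pruning; Worst-case analysis.

## 1. Introduction

The separation of a cluster can be measured by its *split*, i.e., its dissimilarity to the nearest entity outside it. If a partition is judged by its smallest split, the single-linkage hierarchy is optimal for every number $M$ of clusters (Delattre and Hansen 1980). Hansen, Jaumard and Frank (1989) proposed to judge it by the sum of its splits. They computed optimal partitions of $N$ entities for all $M$ in $\Theta(N^2)$ time, and observed that these are not always nested.

A classifier who wants a hierarchy must therefore give something up, or else look at several hierarchies. We ask how many are needed. The single-linkage hierarchy did well in the experiments of those authors, but it offers no guarantee. For five points $0,\ 2,\ X+2,\ X+4,\ X+5$ on a line, with $X$ large, its partition into four clusters has a sum of splits of 8, while $X+4$ is attainable.

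We show that the answer depends on the range of $M$. Up to $\lceil N/2\rceil+1$, one hierarchy always achieves half of the optimum, and both the factor and the range are best possible. With $k$ hierarchies, a factor of 2.62 is achieved up to $kN/(k+1)$, and no factor can be guaranteed beyond $kN/(k+1)+O(k)$. For all $M$, the worst-case number has order $\sqrt N$, whether one asks for 99% of the optimum or for 1%. It has order $N$ if one asks for the optimum itself.

Earlier work on the cost of nesting deals mostly with homogeneity. Dasgupta and Long (2005) showed that one hierarchy approximates the minimum radius within a constant factor for all $M$ in any metric space. Arutyunova and Röglin (2022) found the best factors for the radius and the diameter. Laber and Batista (2024) studied average linkage under other criteria of separation. We know of no earlier guarantee for a hierarchy under the sum of splits.

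The closest results concern filling a knapsack of unknown capacity in a fixed order. There no factor can be guaranteed in general (see Megow and Mestre 2013), and the best factor is 2 if every item is known to fit (Navarra and Pinotti 2017). These results do not apply directly, because clusters are nested and forming one destroys the value of its parts. We borrow from that setting the special treatment of a dominant item, and examples with rapidly increasing values. We also use weakest-link pruning (Breiman, Friedman, Olshen and Stone 1984; Chou, Lookabaugh and Gray 1989), which Ge and Tibshirani (2022) applied to dendrograms. The number of solutions needed to approximate a family of objectives has been studied for other problems by Gupta, Moondra and Singh (2025).

Section 2 gives definitions. Section 3 reduces the problem to ordering the fusions of the single-linkage dendrogram and treats the factor 1. One hierarchy is considered in Section 4, several in Section 5, and factors close to 1 in Section 6. Section 7 concludes.

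## 2. Problem Statement

Let $O$ be a set of $N\ge3$ entities with nonnegative symmetric dissimilarities $d_{xy}$. The triangle inequality is not assumed. For a nonempty proper subset $C$ of $O$ and a partition $P$, put

$$s(C)=\min_{x\in C,\ y\notin C}d_{xy},\qquad ss(P)=\sum_{C\in P}s(C),$$

and let $s(O)=0$. Let $f(M)$ be the maximum of $ss(P)$ over partitions into $M$ clusters.

A *hierarchy* is a sequence $P_N,\dots,P_1$ of partitions in which $P_M$ has $M$ clusters and arises from $P_{M+1}$ by one fusion. We call $M$ the *level*, so higher levels are finer. Any nested sequence of partitions extends to a hierarchy. For $\rho\ge1$, a hierarchy *$\rho$-serves* level $M$ if

$$\rho\cdot ss(P_M)\ge f(M).$$

The problem is to determine $c_\rho(N,L)$, for $2\le L\le N$. This is the least $k$ such that, whatever the dissimilarities, there are $k$ hierarchies which together $\rho$-serve all levels $2,\dots,L$.

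Call a family of disjoint nonempty sets an *$M$-packing* if it has at most $M-1$ members and $\sum(|C|-1)\le N-M$. An $M$-packing with $r$ members leaves at least $M-r\ge1$ entities uncovered. It thus extends to a partition into $M$ clusters, and its sum of splits is at most $f(M)$. Note also that a cluster at level $M$ has at most $N-M+1$ entities, with equality only if all other clusters are singletons.

## 3. Properties of the Single-Linkage Dendrogram

Let $T$ be the single-linkage dendrogram, with ties broken in any way. We view it as a binary tree whose *nodes* are its $2N-1$ clusters. A node $C$ with $|C|>1$ is *inner*. Its two children have the same split, called the *height* $h(C)$, and $h(C)\le s(C)$ if $C\ne O$. A *ranking* of $T$ is a hierarchy whose clusters are the nodes of $T$. It performs the single-linkage fusions, possibly in another order.

**Theorem 1** *For every hierarchy $(P_M)$ there is a ranking $(Q_M)$ of $T$ such that, for each $M$, some bijection from $P_M$ to $Q_M$ decreases no split. In particular, $ss(Q_M)\ge ss(P_M)$ for all $M$.*

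*Proof.* We refine the exchange argument of Hansen, Jaumard and Frank (1989, Theorem 1) so that it respects levels.

Assume that the clusters formed by the first $k\ge0$ single-linkage fusions all belong to the hierarchy $H=(P_M)$. Let $\pi$ be the single-linkage partition after these fusions, and let the next fusion join $A$ and $B$ at height $\eta$. Each cluster of $H$ is a proper subset of a class of $\pi$ or a union of classes. In the first case it is a node of $T$ with split at most $\eta$. A union of classes other than $O$ has split at least $\eta$, with equality if it contains just one of $A$ and $B$.

Suppose that $A\cup B$ is not a cluster of $H$. Let $a$ be the highest level at which $A$ is strictly contained in a cluster, and define $b$ likewise for $B$. If $a=b$, the fusion leading to that level would join $A$ and $B$. We may thus assume $a>b$. Let $e\le b$ be the highest level at which $A\cup B$ lies in one cluster.

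We modify $P_M$ for $e<M\le a$. Its cluster containing $A$ is $A\cup X$, where $X$ is a nonempty union of classes other than $A$ and $B$. Hence $s(A\cup X)=\eta\le s(X)$.

(a) If $B$ is a union of several clusters of $P_M$, let $B_1,B_2$ be the two of them which $H$ fuses next. Replace $A\cup X,\ B_1,\ B_2$ by $X,\ B_1\cup B_2,\ A$. We have $s(B_1)\le s(B_1\cup B_2)$ and $s(B_2)\le\eta=s(A)$.

(b) If $B$ lies in a cluster $Y$, replace $A\cup X,\ Y$ by $X,\ A\cup Y$. We have $s(Y)=\eta\le s(A\cup Y)$.

In both cases the number of clusters is preserved and no split decreases. The new partitions are nested. Indeed, their traces on $O\setminus A$ are those of $H$, except that in case (a) they are one fusion ahead within $B$. Moreover, $A$ stays apart from $O\setminus A$ until it joins the cluster containing $B$, where it remains.

At level $b+1$, case (b) applies with $Y=B$, so $A\cup B$ is now a cluster. The earlier single-linkage clusters survive. Those outside $A\cup B$ are untouched, and those inside $A$ occur above level $a$. One inside $B$ either occurs above level $a$, or was formed at a level $m<a$ and is now produced by (a) at level $m+1$. Induction on $k$ completes the proof. ∎

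Thus only rankings need be considered. In particular, $f(M)$ is attained by a partition into nodes of $T$, as Hansen, Jaumard and Frank proved.

Call a set $I$ of inner nodes *closed* if it contains $O$ and the parent of each of its other members. Dividing each member of $I$ into its children yields a partition $P(I)$ into $|I|+1$ clusters. Define the *gain* of an inner node by $g(C)=2h(C)-s(C)$. Then

$$ss(P(I))=g(I):=\sum_{C\in I}g(C),$$

and $P(I')$ refines $P(I)$ if and only if $I\subseteq I'$.

As a by-product, one can maximize $\sum_M ss(P_M)$ over all hierarchies in polynomial time. If $C$ is the $t(C)$-th node to be divided, this sum is $\sum_C g(C)(N-t(C))$. Maximizing it is the sequencing problem with tree precedence and linear penalties solved by Horn (1972). Kauchak and Dasgupta (2003) used scheduling similarly to reorder a given tree under the $k$-means criterion.

We now show that optimal partitions can be far from nested.

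**Theorem 2** $\ \lfloor (N+1)/3\rfloor\le c_1(N,N-1)\le N-2$.

*Proof.* One hierarchy per level gives the upper bound. For the lower bound, let $n=\lfloor(N-2)/3\rfloor$, which we may assume positive. Take a binary tree whose inner nodes other than the root form two paths, descending from the two children of the root and having $N-2-n\ge2n$ and $n$ nodes. Choose numbers $\gamma(C)$ which sum to $i^2/2$ over the first $i$ nodes of the first path, and to $n^2-(n-j)^2$ over the first $j$ nodes of the second.

Put $h(O)=X$ and $h(C)=(\gamma(C)+h(C'))/2$, where $C'$ is the parent of $C$. For large $X$ the heights are positive and decrease downwards. Let $d_{xy}$ be the height of the smallest node containing $x\ne y$. Then the tree is $T$ and the gains below the root are the $\gamma(C)$.

For $0\le t\le n$, consider a closed set at level $n+t+2$, with $i$ and $j=n+t-i$ nodes on the two paths. Its value is

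$$2X+n^2+\frac{i^2}{2}-(i-t)^2=2X+n^2+t^2-\frac{(i-2t)^2}{2}.$$

The only optimum is $(i,j)=(2t,\,n-t)$. These $n+1$ closed sets are pairwise incomparable, so no ranking contains two of them. ∎

## 4. The Blocks of a Dendrogram and an Algorithm

We apply weakest-link pruning to the gains. For a closed set $I$ and $C\in I\setminus\{O\}$, the members of $I$ contained in $C$ form a *branch* of $I$, with *top* $C$. Start with all inner nodes and repeatedly remove a branch of least mean gain, until only $O$ remains.

Number the removed sets in reverse order as $\mathcal B_1,\mathcal B_2,\dots$ and call them *blocks*. Let $\mathcal B_j$ have top $C_j$ and mean gain $\lambda_j$. For $j\ge0$, put

$$I_j=\{O\}\cup\mathcal B_1\cup\dots\cup\mathcal B_j,\qquad M_j=|I_j|+1,\qquad V_j=g(I_j).$$

By construction,

$$\text{every branch of } I_j \text{ has mean gain at least }\lambda_j. \tag{1}$$

Let $F$ be the piecewise linear function on $[2,N]$ through the points $(M_j,V_j)$. The *block ranking* $(Q_M)$ divides $O$ and then the nodes of $\mathcal B_1,\mathcal B_2,\dots$, taking parents before children within each block.

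Part (a) of the next lemma is the known envelope property of pruning. Parts (b) and (c) are particular to splits.

**Lemma 1**

*(a) $\lambda_1\ge\lambda_2\ge\cdots$, and $f(M)\le F(M)$ for $2\le M\le N$.*

*(b) If $j=0$ or $\lambda_j\ge0$, every cluster $C$ of $P(I_j)$ satisfies $s(C)\le V_j/2$.*

*(c) The first $m$ nodes of $\mathcal B_j$ have total gain at least $m\max(\lambda_j,0)-s(C_j)$. Consequently, for $M_{j-1}\le M\le M_j$, we have $ss(Q_M)\ge F(M)-s(C_j)$, and also $ss(Q_M)\ge F(M)/2$ if $s(C_j)\le V_{j-1}/2$.*

*Proof.* (a) The branch of $I_{j+1}$ with top $C_j$ is $\mathcal B_j$ or $\mathcal B_j\cup\mathcal B_{j+1}$. Either way (1) gives $\lambda_j\ge\lambda_{j+1}$.

If $I$ is closed, $\mathcal B_i\setminus I$ is a disjoint union of branches of $I_i$. So (1) gives $g(I\cap\mathcal B_i)\le\lambda_i|I\cap\mathcal B_i|$. For any $j\ge1$ it follows that

$$g(I)-\lambda_j(|I|-1)\le V_0+\sum_i(\lambda_i-\lambda_j)|I\cap\mathcal B_i|\le V_0+\sum_{i\le j}(\lambda_i-\lambda_j)|\mathcal B_i|.$$

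With $|I|=M-1$ and $M_{j-1}\le M\le M_j$, this reads $g(I)\le V_j+\lambda_j(M-M_j)=F(M)$.

(b) The sibling $C'$ of $C$ has split $s(C)$. If it has been divided, its parts have total split $s(C')$ plus the gain of a branch of $I_j$, and that gain is nonnegative by (1). So $V_j\ge2s(C)$.

(c) Every node $C$ of $\mathcal B_j$ contains a node $C'$ of $\mathcal B_j$ which is a branch of $I_j$ by itself. Hence $h(C)\ge h(C')\ge g(C')\ge\lambda_j$. Dividing the first $m\ge1$ nodes therefore replaces $C_j$ by $m+1$ clusters, each with split at least $\max(\lambda_j,0)$. The consequences follow from $F(M_{j-1}+m)=V_{j-1}+m\lambda_j$. ∎

Let $p$ be the last index with $\lambda_p\ge0$, or $p=0$ if there is none. By Lemma 1, the block ranking 2-serves all levels from 2 to $M_p$, and $F$ is nonincreasing from $M_p$ on. Beyond $M_p$ the order may need to be changed.

**Algorithm HSS (Hierarchical Sum-of-Splits)**

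(1) *Rising part.* Compute $T$ and its blocks. Follow the block ranking up to level $M_p$.

(2) *Large cluster.* If $P(I_p)$ has a cluster with more than $N/2$ entities, divide it down to singletons, finish in any order, and stop.

(3) *Dominant cluster.* Otherwise divide $\mathcal B_j$ for $j=p+1,p+2,\dots$ as long as $s(C_j)\le V_{j-1}/2$. If this fails for some $j$, divide all clusters other than $C_j$ down to singletons, and then $C_j$.

**Theorem 3** *Algorithm HSS finds in $O(N^2)$ time a hierarchy which 2-serves all levels $2\le M\le\lceil N/2\rceil+1$.*

*Proof.* Only levels above $M_p$ remain to be checked.

Suppose step 2 applies, to a cluster $C$. While $C$ is being divided, the other clusters contribute $V_p-s(C)\ge V_p/2\ge f(M)/2$, by Lemma 1(a) and (b). This lasts up to level $M_p+|C|-1\ge\lceil N/2\rceil+1$.

Suppose step 3 applies. Lemma 1(c) covers all levels until the test fails. If it fails at $j$, then for all $M\ge M_{j-1}$,

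$$s(C_j)>V_{j-1}/2\ge F(M)/2\ge f(M)/2.$$

The node $C_j$ lies in a cluster of $P(I_p)$, so $|C_j|\le\lfloor N/2\rfloor$. It remains a cluster up to level $N-|C_j|+1\ge\lceil N/2\rceil+1$.

Finally, $T$ takes $O(N^2)$ time (Sibson 1973). There are fewer than $N$ blocks, and each is found by one pass over $T$. ∎

For the eight entities of Table 1 in Hansen, Jaumard and Frank (1989), the blocks have mean gains $5,\ 3,\ -1,\ -3/2,\ -2$. The fourth block consists of $\{O_4,O_7,O_8\}$ and $\{O_4,O_7\}$, and the others are single nodes. The results are shown below.

**Table 1. Sums of Splits for Eight Entities**

| $M$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| Single linkage | 34 | 39 | 38 | 41 | 38 | 36 |
| Algorithm HSS | 34 | 39 | 42 | 41 | 38 | 38 |
| $f(M)$ | 34 | 39 | 42 | 41 | 39 | 38 |

Neither the factor nor the range in Theorem 3 can be improved. In the examples that follow, a *group* is a set of entities at mutual dissimilarity 0. Failure to serve a level is a strict inequality, so these zeros could be replaced by small positive numbers.

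**Theorem 4**

*(a) If $N=6q^2$ for an integer $q$ and $1\le\rho<2q^2/(q+1)^2$, where $q\ge3$, then $c_\rho(N,N/2+1)>1$.*

*(b) If $N\ge12$ and $1\le\rho<(\lfloor N/2\rfloor-3)/2$, then $c_\rho(N,\lceil N/2\rceil+2)>1$.*

*Proof.* Put $L=\lceil N/2\rceil+1$. By Theorem 1 we need consider only rankings.

(a) Let $O$ consist of two halves $A$ and $B$ at dissimilarity $q^2$. The half $A$ consists of $q$ single entities and a group of $3q^2-q$ entities, these $q+1$ parts being at mutual dissimilarity $q$. The entities of $B$ are at mutual dissimilarity 1.

Using $B$ and the $q$ single entities as clusters gives $f(M)\ge2q^2$ for $q+2\le M\le L$. Using $A$ and the singletons of $B$ gives $f(L)\ge4q^2$.

In a ranking, the clusters inside $A$ never contribute more than $q^2+q$. Let $m$ be the lowest level at which $B$ is divided. If $m>L$, the value at level $L$ is at most $2q^2+q<2(q+1)^2$. If $m\le L$, then at level $\max(m,q+2)$ the set $B$ has between 2 and $q+1$ parts, so the value is at most $(q+1)^2$. In both cases a level is not served.

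(b) Let $A$ and $B$ have $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$ entities and be at dissimilarity $X>\rho N$. Each consists of groups of two entities and at most one group of three, at mutual dissimilarity 1.

Since $f(L)\ge X$, a ranking which serves level $L$ has $A$ or $B$ as a cluster there. Since $N-L+1=\lfloor N/2\rfloor$, all its other clusters are singletons, and these have split 0. Its value at level $L+1$ is therefore at most 2. But $\lfloor N/2\rfloor-3$ of the groups of two form an $(L+1)$-packing, so $f(L+1)\ge\lfloor N/2\rfloor-3$. ∎

## 5. Several Hierarchies

For $M\ge2$, let $\sigma(M)$ be the largest split of a node of $T$ with at most $N-M+1$ entities. This function is nonincreasing. Such a node is an $M$-packing by itself, so $f(M)\ge\sigma(M)$. Call a maximal interval of levels on which $\sigma$ is constant a *stage*.

**Lemma 2** *The levels $2,\dots,L$ meet at most $\min\{N/(N-L+2),\ 2\sqrt N\}$ stages.*

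*Proof.* Suppose they meet $r\ge2$ stages, the case $r=1$ being trivial. The $r-1$ values of $\sigma$ greater than $\sigma(L)$ are heights of distinct inner nodes. So the inner nodes of height greater than $\sigma(L)$ form a closed set $I$ with $|I|\ge r-1$. Each cluster of $P(I)$ has split greater than $\sigma(L)$, and hence at least $N-L+2$ entities. Thus $r(N-L+2)\le N$.

By this bound, the levels up to $N-\lfloor\sqrt N\rfloor$ meet at most $\sqrt N$ stages. At most $\sqrt N$ levels remain, which gives the second bound. ∎

To serve a stage with value $\sigma$, we may *truncate* the data, replacing each $d_{xy}$ by $\min(d_{xy},\sigma)$. Each split $s(C)$ then becomes $\min(s(C),\sigma)$. On the stage, an optimal partition into nodes has no split above $\sigma$, so $f$ is unchanged there. A hierarchy which serves a level of the stage for the truncated data therefore serves it for the original data.

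Let $\varphi=(1+\sqrt5)/2$, so that $\varphi+1=(3+\sqrt5)/2<2.62$.

**Theorem 5** *One hierarchy suffices to $(\varphi+1)$-serve a whole stage. Hence, for $\rho\ge\varphi+1$, we always have $c_\rho(N,L)\le2\sqrt N$, and for every integer $k\ge1$,*

$$c_\rho(N,L)\le k\quad\text{whenever}\quad L<\frac{kN}{k+1}+2.$$

*Proof.* The bounds follow from the first assertion and Lemma 2.

Take a stage with value $\sigma$, and a node $U$ attaining this value at the highest level of the stage. All levels of the stage are at most $K=N-|U|+1$. After truncation, all dissimilarities between $U$ and $O\setminus U$ equal the maximum value $\sigma$. We may thus choose for the truncated data a single-linkage dendrogram in which these two sets are the children of $O$. Blocks, $f$ and $F$ now refer to these data and this dendrogram.

*Case 1: $F(K)\ge\varphi\sigma$.* Use the block ranking. It 2-serves the levels up to $M_p$. For $M_p\le M\le K$ we have $F(M)\ge\varphi\sigma$, so Lemma 1(c) gives

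$$ss(Q_M)\ge F(M)-\sigma\ge\Big(1-\frac1\varphi\Big)F(M)=\frac{F(M)}{\varphi+1}.$$

*Case 2: $F(K)<\varphi\sigma$.* Let the ranking $(R_M)$ divide $O$, then the blocks outside $U$ in their order, and then those inside $U$. For $2\le M\le K$, the set $U$ is a cluster of $R_M$, so $ss(R_M)\ge\sigma$.

Label each inner node other than $O$ with the mean gain of its block. Let $x_1\ge x_2\ge\cdots$ be all the labels, and let $y_1\ge\dots\ge y_{K-2}$ be those outside $U$. Then

$$F(M)=2\sigma+\sum_{i\le M-2}x_i,\qquad\text{and we put}\qquad G(M)=2\sigma+\sum_{i\le M-2}y_i.$$

Since $x_i\ge y_i$, the difference $F-G$ is nondecreasing. Moreover $G(K)=ss(R_K)\ge\sigma$, and the first statement of Lemma 1(c) gives $ss(R_M)\ge G(M)-\sigma$. Hence, for $2\le M\le K$,

$$f(M)\le F(M)\le G(M)+F(K)-G(K)\le ss(R_M)+\varphi\sigma\le(\varphi+1)\,ss(R_M).\qquad∎$$

Allowing a larger factor extends the range of $k$ hierarchies by at most $O(k)$ levels.

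**Theorem 6** *Let $k\ge1$ and $b\ge2$ be integers with $N\ge(k+1)b+k(k+1)/2+2$. Then $c_\rho(N,N-b+1)>k$ for every $\rho\ge1$.*

*Proof.* Take a group $A_0$ of two entities, groups $A_i$ of $b+i$ entities for $1\le i\le k$, and a group $Z$ of the remaining entities. Thus $|Z|\ge b$. Let $X>\rho N$. For $0\le i\le k$, put $A_i$ at dissimilarity $X^i$ from

$$Z_i=Z\cup A_0\cup\dots\cup A_{i-1}.$$

At level $L_i=N-b-i+1$ the family $\{A_i\}$ is a packing, so $f(L_i)\ge X^i>0$.

Suppose a hierarchy serves $L_i$ for some $i\ge1$. At that level it has a cluster of split at least $X^i$, since otherwise its value would be at most $NX^{i-1}$. This cluster is a union of some of the sets $Z_i,A_i,\dots,A_k$, and it has at most $b+i$ entities. As $|Z_i|>b+i$, it must be $A_i$, and all other clusters are singletons.

At every higher level, each cluster of this hierarchy is a proper subset of a group, so its value is 0. It therefore serves none of $L_0,\dots,L_{i-1}$. The levels $L_0,\dots,L_k$ thus need $k+1$ different hierarchies. ∎

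**Corollary** *Let $\rho\ge\varphi+1$. For fixed $0<\alpha<1$ and all sufficiently large $N$,*

$$c_\rho(N,\lfloor\alpha N\rfloor)=\Big\lceil\frac{\alpha}{1-\alpha}\Big\rceil.$$

*Moreover, for all $N$, $\ \lfloor\sqrt{2N}\rfloor-2\le c_\rho(N,N-1)\le2\sqrt N$.*

*Proof.* Put $k=\lceil\alpha/(1-\alpha)\rceil$, so that $\alpha\le k/(k+1)$ and $k(1-\alpha)<1$. Theorem 5 gives both upper bounds. For the first lower bound, if $k\ge2$, use Theorem 6 with $k-1$ in place of $k$ and $b=N-\lfloor\alpha N\rfloor+1$. For the second, when it exceeds 1, use Theorem 6 with $\lfloor\sqrt{2N}\rfloor-3$ in place of $k$ and $b=2$. ∎

## 6. Factors Close to One

The order of magnitude is the same for every factor greater than 1. The proof uses a device from approximation schemes for the knapsack problem (Ibarra and Kim 1975; Lawler 1979): large values are rounded, and only the smallest items of each value are retained.

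**Theorem 7** *For every $\rho>1$ there is a constant $\kappa(\rho)$ such that, for $2\le L\le N-1$,*

$$\frac m6\le c_\rho(N,L)\le\kappa(\rho)\,m,\qquad\text{where}\quad m=\min\Big\{\frac N{N-L},\ \sqrt N\Big\}.$$

*Proof.* For the lower bound we may assume $m\ge6$. Put $k=\lfloor m/6\rfloor$ and $b=N-L+1\le2N/m$. Then $(k+1)b\le2N/3$, $\ k(k+1)/2\le N/36$ and $2\le N/18$, so Theorem 6 applies.

By Lemma 2, the levels meet at most $2m$ stages. It suffices to serve each stage with a number of hierarchies depending only on $\rho$. If $\sigma=0$, then $f=0$ on the stage and any hierarchy will do. Otherwise truncate and rescale so that $\sigma=1$.

Choose a positive integer $q$ with $1-4/q\ge1/\rho$. Give each level $M\le q^2$ its own hierarchy. The block ranking has value at least $f(M)-1$, so it serves all levels with $f(M)\ge q$. There remain the levels with

$$M>q^2,\qquad 1\le f(M)<q. \tag{2}$$

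We first define a set of nodes which does not depend on $M$. Call a node *heavy* if its split is at least $1/q$, and *light* otherwise. Let $t$ be a multiple of $q^{-3}$ in $[1/q,1]$. The nodes which are minimal for inclusion among those of split at least $t$ are pairwise disjoint. Let $\mathcal S_t$ consist of the $2q^4$ of them with fewest entities, or of all of them if there are fewer. The union $\mathcal S$ of these families has at most $2q^7$ members.

We next show that, for $M$ as in (2), some $M$-packing of nodes has value at least $f(M)-3/q$ and has all its heavy members in $\mathcal S$.

Take an optimal partition into nodes and delete a cluster of least split. This loses at most $f(M)/M<1/q$ and leaves an $M$-packing. It has fewer than $q^2$ heavy members, which we treat in turn. For such a member $C$, let $t$ be $s(C)$ rounded down to a multiple of $q^{-3}$. If $C$ contains a node of $\mathcal S_t$, replace $C$ by that node.

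Otherwise $C$ contains a minimal node of split at least $t$ which was not selected. So $\mathcal S_t$ has $2q^4$ nodes, none with more entities than $C$. Among them:

(a) Fewer than $q^2$ lie inside members of the current packing. Indeed, as $q^2\le M-1$, any $q^2$ such nodes would form an $M$-packing of value at least $q$, contrary to (2).

(b) Fewer than $q^4$ contain members of the current packing of total split at least $q^{-3}$, because the packing has value less than $q$.

Choose $C'\in\mathcal S_t$ of neither kind. Since nodes are disjoint or nested, all members which meet $C'$ lie inside it. Their total split is less than $q^{-3}$, so they are light. Delete them and replace $C$ by $C'$.

In either case we still have an $M$-packing, the other heavy members are unaffected, and the loss is less than $2q^{-3}$. The total loss is thus less than $1/q+2/q$, as claimed.

Finally, we construct the hierarchies. Let $\mathcal A$ be any family of fewer than $q^2$ disjoint nodes of $\mathcal S$, such that the set $O'$ of uncovered entities has at least two elements. Regard $O'$ as a data set, with dissimilarities truncated at $1/q$. Take its block ranking, add the members of $\mathcal A$ to each partition, and extend the result to a hierarchy $H(\mathcal A)$ of $O$. There are at most $(2q^7+1)^{q^2}$ such hierarchies.

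Given $M$ as in (2), let $\mathcal A$ be the heavy part of the packing found above. The light part is an $M'$-packing of $O'$, where $M'=M-|\mathcal A|\ge2$. All dissimilarities between $O'$ and members of $\mathcal A$ are at least $1/q$. So a nonempty proper subset $C$ of $O'$ has split $\min(s(C),1/q)$ in the new data set, and the light members keep their splits.

By Lemma 1, the block ranking of $O'$ falls short of their total by at most $1/q$ at level $M'$. At level $M$, the hierarchy $H(\mathcal A)$ therefore has value at least

$$f(M)-4/q\ge(1-4/q)f(M)\ge f(M)/\rho.\qquad∎$$

## 7. Conclusions

For the sum of splits, the single-linkage algorithm forms the right clusters, but it may form them in a poor order. Reordering its fusions costs $O(N^2)$ time and guarantees half of the optimum up to $\lceil N/2\rceil+1$ clusters. Beyond that point, in the worst case, a constant factor requires a second hierarchy, then a third near $2N/3$, a fourth near $3N/4$, and so on. All levels together need $\Theta(\sqrt N)$ hierarchies for any fixed factor greater than 1, and $\Theta(N)$ for exact optimality.

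Two quantitative questions remain open. We do not know whether the factor $(3+\sqrt5)/2$ of Theorem 5 can be lowered to 2 when $k\ge2$. Also, our constant $\kappa(\rho)$ grows very quickly as $\rho$ approaches 1, and its true order is undetermined.
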